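\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\EB}{\mathrm{(EB)}}
\newcommand{\EBp}{\mathrm{(EB}_\varphi\mathrm{)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diam}{diam}

\title{Robust split feasibility without constraint qualifications:\\
error bounds for all targets and common right inverses}
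\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust split feasibility problem asks for $x\in C$ such that $Ax\in Q$ for every
matrix $A$ in an uncertainty set $\U$. We ask which data $(C,\U)$ guarantee a global
error bound for every convex body $Q$ for which the problem is solvable. A complete
answer is given when $\U$ is a polytope and $C$ is a polyhedron containing the origin.
Apart from an explicit class, in which $x=0$ solves every solvable instance, and from
targets on the real line, such error bounds hold exactly when every nonempty target
is solvable. For $C=\R^n$ this means that the matrices in $\U$ have a common right
inverse. In all the remaining cases, any prescribed H\"older, logarithmic or slower
estimate fails for some target. For $C=\R^n$ the question is also answered for
ellipsoidal uncertainty, and for arbitrary compact convex sets of square or tall matrices.
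\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ and $Q\subseteq\R^m$ be closed convex sets, and let $\U$ be a
compact convex set of real $m\times n$ matrices. The robust counterpart, in the sense
of \cite{BEN09}, of the split feasibility problem of Censor and Elfving \cite{CE94} is
\[
  \text{find } x\in C \quad\text{such that}\quad Ax\in Q,\quad\forall A\in\U.
  \tag{RSFP}
\]
We call $Q$ the \emph{target} and the elements of $\U$ the \emph{scenarios}.
Uderzo \cite{U26} studied this problem by means of the set-valued map, the solution
set and the residual
\begin{gather*}
  \A(x)=\{Ax: A\in\U\},\qquad S(Q)=\{x\in C:\A(x)\subseteq Q\},\\
  \nu_Q(x)=\exc(\A(x);Q)+\dist(x;C).
\end{gather*}
He gave sufficient conditions for the existence of $\tau>0$ such that the global
error bound
\begin{equation}\label{eq:eb}
  \dist(x;S(Q))\le\tau\,\nu_Q(x),\qquad\forall x\in\R^n,
\end{equation}
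holds. One of them is a subdifferential condition which couples $C$, $\U$ and $Q$.
Another one concerns polyhedral data and asks, among other things, that every
scenario be onto.

Without uncertainty, surjectivity has a strong consequence. If $\U=\{A\}$ with $A$
onto and $C=\R^n$, then \eqref{eq:eb} holds for every nonempty closed convex $Q$, so
no constraint qualification involving $Q$ has to be checked. This suggests the
following question.
\begin{quote}
\emph{For which $(C,\U)$ does solvability alone imply \eqref{eq:eb}, whatever the
convex body $Q$ is?}
\end{quote}

The error bound results known to us fix the target, or restrict it to a special class.
Polyhedral systems are covered by Hoffman's theorem \cite{H52}, and their uncertain
versions are studied in \cite{CJ16}. For general convex sets one uses Slater-type or
dual conditions \cite{BBL99,BT96,R75}; see \cite{U19} for set-valued inclusions and
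\cite{U26b,U26c} for parameterized split feasibility problems. For smooth cones $K$,
the inclusions $Ax+b\in K$ having a global error bound are determined in \cite{HHTT25}.
Without qualification, H\"older and weaker estimates are available for particular
cones \cite{LLP23,S00}. Questions of a similar form, about data which behave well for
all objectives or right-hand sides, have been answered in conic duality theory
\cite{P17,STO07}. We have found no treatment of the question above.

Let $m\ge2$. Our main result, Theorem \ref{thm:poly}, answers the question when $\U$
is a polytope and $C$ is a polyhedron containing $0$. It takes a simple form if some
solvable instance is not solved by $x=0$. In that case, \emph{every solvable convex
body admits an error bound if and only if every point of $\R^m$ is a solvable target}.
For $C=\R^n$, the robust substitute for surjectivity is therefore the existence of a
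single matrix $R$ with $AR=I$ for all $A\in\U$. The theorem also excludes intermediate
behaviour: if one body violates \eqref{eq:eb}, then some body violates every H\"older
estimate. Theorems \ref{thm:tall} and \ref{thm:ell} answer the question for $C=\R^n$
when $n\le m$ and when $\U$ is an ellipsoid, respectively.

The sufficiency parts of these theorems combine the classical arguments of Hoffman
\cite{H52} and Robinson \cite{R75}. The contribution lies in the necessity parts, where
a bad target has to be found for arbitrary data. Example \ref{ex:three} shows that
looking for a cone or a cylinder without a Slater point is not enough.

Section \ref{sec:pre} contains the assumptions, the tools and two general lemmas.
Section \ref{sec:poly} treats polyhedral data, and Section \ref{sec:non} treats other
uncertainty sets. The last section states what remains open.

The notation follows \cite{U26}. The Euclidean norm, unit ball and unit sphere are
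$\|\cdot\|$, $\B$ and $\Sph$, and ${\rm B}[y,r]=y+r\B$. We write $\co$, $\cone$, $\aff$,
$\inte$, $\ri$ and $\bd$ for the convex hull, the generated convex cone (with the origin),
the affine hull, the interior, the relative interior and the boundary. The excess of
$D$ over $Q$ is $\exc(D;Q)=\sup_{y\in D}\dist(y;Q)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Standing assumptions and the properties under study}

The following assumptions are always in force:
\begin{itemize}
\item[$(a_0)$] $m\ge2$, and $C\subseteq\R^n$ is a convex polyhedron with $0\in C$;
\item[$(a_1)$] $\U$ is nonempty, compact and convex.
\end{itemize}
Put $\beta=\max_{A\in\U}\|A\|$ (operator norm) and $N=\bigcap_{A\in\U}\ker A$.
Each $\nu_Q$ is Lipschitz continuous with constant $\beta+1$.

A \emph{body} is a compact convex subset of $\R^m$ with nonempty interior. A target $Q$
is \emph{solvable} if $S(Q)\ne\varnothing$. A \emph{modulus} is a nondecreasing function
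$\varphi:[0,\infty)\to[0,\infty)$ with $\lim_{r\downarrow0}\varphi(r)=0$. We consider
three properties of the pair $(C,\U)$.
\begin{itemize}
\item[$\EB$] For every solvable body $Q$ there is $\tau>0$ such that \eqref{eq:eb} holds.
\item[$\EBp$] For every solvable body $Q$ and every $z\in S(Q)$ there is $\tau>0$ such that
$\dist(x;S(Q))\le\tau\varphi(\nu_Q(x))$ for all $x$ near $z$.
\item[(R)] For every $y\in\R^m$ there is $x\in C$ with $\A(x)=\{y\}$.
\end{itemize}
Condition (R) says that every nonempty target is solvable. If $C=\R^n$, applying it to a
basis of $\R^m$ shows that it is equivalent to the existence of a common right inverse
of all the scenarios.

\begin{remark}\label{rem:mod}
Property $\EBp$ is a weak requirement. If every solvable body has local H\"older error
bounds, with exponents that may depend on the body and on the point, then $\EBp$ holds
with $\varphi(r)=1/\log(2+1/r)$. What matters is that $\varphi$ is chosen before $Q$,
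since a single problem always has some local modulus, by compactness (compare \cite{LL24}).
\end{remark}

\subsection{Tools from convex analysis}

Standard facts from \cite{R70} are used freely. In particular, linear images of polyhedra
are polyhedra, and the cone generated by a polyhedron containing $0$ is closed.
We also need the following two theorems.
\begin{itemize}
\item \emph{Hoffman's theorem} \cite{H52}. For every matrix $G$ there is $\kappa>0$ such that
$\dist(x;\{z:Gz\le b\})\le\kappa\|(Gx-b)_+\|$ for all $x$ and for all $b$ making the
system consistent.
\item \emph{The Fenchel--Bunt theorem} \cite[Theorem A.1.3.7]{HL01}. If $\Gamma\subseteq\R^n$
has at most $n$ connected components, then each point of $\co\Gamma$ is a convex
combination of at most $n$ points of $\Gamma$.
\end{itemize}
For $\lambda=(e,\theta)$ in $\Lambda_0=\Sph\times[0,1)$, where $\Sph\subseteq\R^m$, define
\begin{equation}\label{eq:circ}
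  \chi_\lambda(y)=\theta\|y\|-\langle e,y\rangle,\qquad
  K_\lambda=\{y\in\R^m:\chi_\lambda(y)\le0\}.
\end{equation}
These circular cones are half-spaces when $\theta=0$, and they shrink to the ray $\R_+e$ as
$\theta\uparrow1$. One has $\inte K_\lambda=\{\chi_\lambda<0\}$, and every nonempty open
convex cone contains some $\inte K_\lambda$. Since $m\ge2$, the space $\Lambda_0$ is connected.

\subsection{A sufficient condition for a global error bound}

The next lemma is Robinson's argument \cite{R75}, adapted to the present setting.

\begin{lemma}\label{lem:suff}
Let $Q$ be compact and convex, let $C'\subseteq C$ be closed and convex, let
$\bar x\in C'\cap S(Q)$, and let $c,r>0$. Suppose that:
\begin{itemize}
\item[(i)] $\dist(x;C')\le c\,\nu_Q(x)$ for all $x\in C$;
\item[(ii)] $\A(x)\subseteq\aff Q$ for all $x\in C'$;
\item[(iii)] $\U$ is the convex hull of a set of matrices $A$, each of which satisfies
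$A(C')\subseteq Q$ or ${\rm B}[A\bar x,r]\cap\aff Q\subseteq Q$.
\end{itemize}
Then \eqref{eq:eb} holds for some $\tau>0$.
\end{lemma}

\begin{proof}
Projecting $x\in\R^n$ first onto $C$ and then onto $C'$ moves it by at most a constant
times $\nu_Q(x)$. Both sides of \eqref{eq:eb} are Lipschitz continuous, so it suffices to
consider $x\in C'$ with $\varepsilon=\nu_Q(x)>0$. Put
$z=(rx+\varepsilon\bar x)/(r+\varepsilon)\in C'$. If $A$ satisfies the second condition
in (iii), write $Ax=y+\varepsilon b$, with $y\in Q$ and $b\in\B$ parallel to $\aff Q$. Then
\[
  Az=\frac{r}{r+\varepsilon}\,y+\frac{\varepsilon}{r+\varepsilon}(A\bar x+rb)\in Q.
\]
If $A$ satisfies the first condition, then $Az\in Q$ trivially. Hence
$C\cap(z+N)\subseteq S(Q)$. The subspace $N$ is the common kernel of finitely many
scenarios. So Hoffman's theorem gives $\kappa$, independent of $x$ and $z$, such that
\[
  \dist(x;S(Q))\le\kappa\max_{A\in\U}\|A(x-z)\|
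  \le\kappa\,\frac{\varepsilon(\diam Q+\varepsilon)}{r+\varepsilon}
  \le\kappa\Big(1+\frac{\diam Q}{r}\Big)\varepsilon.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:R}
The estimate \eqref{eq:eb} holds for every body $Q$ with $0\in\inte Q$. Under {\rm(R)},
it holds for every nonempty compact convex set $Q$.
\end{proposition}

\begin{proof}
For the first assertion, apply Lemma \ref{lem:suff} with $C'=C$ and $\bar x=0$. For the
second one, take $\bar x\in C$ with $\A(\bar x)=\{q\}$, where $q\in\ri Q$, and let
$C'=\{x\in C:\A(x)\subseteq\aff Q\}$. This set is defined by finitely many scenarios
which affinely span $\aff\U$, so (i) follows from Hoffman's theorem.
\end{proof}

\subsection{Blocked scenarios}

Let $P\subseteq\R^m$ be a solvable closed convex set with nonempty interior, possibly
unbounded. We say that $A\in\U$ is \emph{blocked by} $P$ if $A(S(P))\subseteq\bd P$.
This is the analogue of an implicit equality, as used in facial reduction \cite{BW81}.
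A linear function which attains its maximum over a convex set at a relative interior
point is constant on that set. Consequently,
\begin{equation}\label{eq:ri}
  z\in\ri S(P),\quad Az\in\bd P\qquad\Longrightarrow\qquad A\text{ is blocked by }P.
\end{equation}

\begin{lemma}\label{lem:block}
Suppose that $\EBp$ holds for some modulus $\varphi$. If $A$ is blocked by $P$, then
\[
  A(S(P))\subseteq\A(x_0),\qquad\forall x_0\in S(P).
\]
In particular, $A(S(P))$ is bounded.
\end{lemma}

\begin{proof}
By separating $A(S(P))$ from $\inte P$, we get a supporting hyperplane $H$ of $P$ which
contains $A(S(P))$. The set $\mathcal V=\{B\in\U:B(S(P))\subseteq H\}$ is compact and
convex, and it contains $A$. Write $\mathcal Vx=\{Bx:B\in\mathcal V\}$. It is enough to
show that $\mathcal Vx$ does not depend on $x\in S(P)$.

Fix $z\in\ri S(P)$. The argument for \eqref{eq:ri} gives $\A(z)\cap H=\mathcal Vz$.
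We claim that $\mathcal Vx\subseteq\mathcal Vz$ for all $x\in S(P)$ near $z$. Otherwise
there are $x_j\in S(P)$ and $B_j\in\mathcal V$ such that $x_j\to z$ and
$\varepsilon_j=\dist(B_jx_j;\mathcal Vz)>0$. Take a closed ball $D\subseteq\inte P$ of
positive radius with centre $q$, and $L>0$ such that $\A(x_j)\subseteq{\rm B}[q,L]$ for
all $j$. Choose $\delta_j\in(0,1/j]$ with $\varphi(L\delta_j)\le\varepsilon_j/j$, and put
\[
  Q=\co\Big(D\cup\A(z)\cup\bigcup_{j\ge1}\big[(1-\delta_j)\A(x_j)+\delta_jq\big]\Big).
\]
The sets in square brackets converge to $\A(z)$ in the Hausdorff distance, so the whole
union is compact. Thus $Q$ is a body contained in $P$, with $z\in S(Q)$ and
$\nu_Q(x_j)\le L\delta_j$. All the sets in the union except $\A(z)$ lie in $\inte P$, and
hence $Q\cap H=\mathcal Vz$. Every $x\in S(Q)$ belongs to $S(P)$, so it satisfies
$B_jx\in Q\cap H=\mathcal Vz$. For large $j$, property $\EBp$ now gives
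\[
  \varepsilon_j\le\beta\dist(x_j;S(Q))\le\beta\tau\varphi(L\delta_j)
  \le\beta\tau\varepsilon_j/j,
\]
which is impossible. The claim is proved.

By the claim, for each $u\in\R^m$ the convex function
$x\mapsto\max_{B\in\mathcal V}\langle u,Bx\rangle$ has a local maximum over $S(P)$ at every
point of $\ri S(P)$. It is therefore locally constant on $\ri S(P)$. By connectedness and
continuity it is constant on $S(P)$. A compact convex set is determined by its support
function, so $\mathcal Vx$ is constant on $S(P)$.
\end{proof}

\section{Error bounds for all targets: polyhedral data}\label{sec:poly}

In this section $\U=\co\{A_1,\dots,A_k\}$. For $J\subseteq\{1,\dots,k\}$ put
$C_J=\{x\in C:A_ix=0,\ \forall i\in J\}$. Besides (R), the classification involves the
following condition.
\begin{itemize}
\item[(Z)] There is a nonempty set $J\subseteq\{1,\dots,k\}$ such that:
\begin{itemize}
\item[(Z1)] $0\in\inte\co\{A_ix:i\in J\}$ for every $x\in C\setminus C_J$;
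\item[(Z2)] for every nonempty open convex cone $G\subseteq\R^m$ there is $x\in C_J$ with
$A_ix\in G$ for all $i\notin J$.
\end{itemize}
\end{itemize}
Under (Z) one has $0\in\A(x)$ for all $x\in C$. In particular, (R) and (Z) exclude each other.

The next lemma concerns a cone with a fixed apex $p$. It says that the set of scenarios
which are forced to take the value $p$ does not change when the cone is deformed.

\begin{lemma}\label{lem:apex}
Suppose that $\EBp$ holds for some modulus $\varphi$. Let $P\subseteq\R^m$ be a polyhedron,
$p\in\inte P$ and $x_0\in S(P)$. Let $\Lambda$ be a connected metric space, and let
$(\lambda,y)\mapsto g_\lambda(y)$ be a continuous real function on $\Lambda\times\R^m$.
Assume that each $g_\lambda$ is sublinear, takes some negative value, and satisfies
\begin{equation}\label{eq:strict}
  g_\lambda(y-p)<0,\qquad\forall y\in\A(x_0)\setminus\{p\}.
\end{equation}
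Then there is a set $J\subseteq\{1,\dots,k\}$, possibly empty, such that for every
$\lambda\in\Lambda$:
\begin{itemize}
\item[(a)] some $\bar x\in S(P)$ satisfies $A_i\bar x=p$ for $i\in J$ and
$g_\lambda(A_i\bar x-p)<0$ for $i\notin J$;
\item[(b)] if $x\in S(P)$ and $g_\lambda(A_ix-p)\le0$ for all $i\in J$, then $A_ix=p$ for
all $i\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $P_\lambda=\{y\in P:g_\lambda(y-p)\le0\}$ and
\[
  J_\lambda=\{i:g_\lambda(A_ix-p)=0,\ \forall x\in S(P_\lambda)\}.
\]
The set $P_\lambda$ has nonempty interior, $g_\lambda(\cdot-p)$ is negative on this interior,
and $x_0\in S(P_\lambda)$. If $i\in J_\lambda$, then $A_i$ is blocked by $P_\lambda$. So
Lemma \ref{lem:block} and \eqref{eq:strict} give
\begin{equation}\label{eq:atp}
  A_ix=p,\qquad\forall i\in J_\lambda,\ \forall x\in S(P_\lambda).
\end{equation}
For each $i\notin J_\lambda$ choose a point of $S(P_\lambda)$ at which the $i$-th inequality
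is strict. The average $\bar x$ of these points and $x_0$ satisfies (a) with $J=J_\lambda$.
If $x$ is as in (b) with $J=J_\lambda$, then $\bar x+\varepsilon(x-\bar x)\in S(P_\lambda)$
for small $\varepsilon>0$. Hence (b) follows from \eqref{eq:atp}.

It remains to show that $J_\mu=J_\lambda$ for $\mu$ near $\lambda$. For such $\mu$, the point
$\bar x$ belongs to $S(P_\mu)$ and keeps its strict inequalities. Thus
$J_\mu\subseteq J_\lambda$. For the converse we may assume that $J_\lambda\ne\varnothing$.
The polyhedron $\{(A_ix-p)_{i\in J_\lambda}:x\in S(P)\}$ contains $0$, so it generates a
closed cone $D$. By (b), $\max_{i\in J_\lambda}g_\lambda(z_i)>0$ for every unit vector
$(z_i)\in D$. By compactness, the same is true with $g_\mu$ in place of $g_\lambda$ when
$\mu$ is near $\lambda$. Hence every $x\in S(P_\mu)$ satisfies $A_ix=p$ for all
$i\in J_\lambda$, and $J_\lambda\subseteq J_\mu$.
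\end{proof}

\begin{proposition}\label{pro:cone}
Let $C$ be a polyhedral cone. If $\EBp$ holds for some modulus $\varphi$, then {\rm(R)} or
{\rm(Z)} holds.
\end{proposition}

\begin{proof}
Assume that (Z) fails. We show in turn that open cones, open rays, lines and points
contain sets of the form $\A(x)$ with $x\in C$.

\medskip\noindent
\emph{Step 1: open cones.} Apply Lemma \ref{lem:apex} with $P=\R^m$, $p=0$, $x_0=0$ and the
functions $\chi_\lambda$ of \eqref{eq:circ}. For $\theta=0$, assertion (b) says that if
$x\in C\setminus C_J$, then no closed half-space with $0$ on its boundary contains all the
points $A_ix$, $i\in J$. For $J\ne\varnothing$ this is (Z1), while (a) gives (Z2). Hence
$J=\varnothing$. By (a), every nonempty open convex cone contains $\A(x)$ for some $x\in C$.

\medskip
Fix $e\in\Sph$. Since $C$ is a cone, it is enough to find $x\in C$ with $\A(x)=\{e\}$.
Choose orthonormal coordinates $y=(s,t)\in\R\times\R^{m-1}$ in which $e=(1,0)$, and write
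$A_ix=(s_i(x),t_i(x))$. Let $\mathcal E$ consist of the coordinate vectors of $\R^{m-1}$ and
their opposites. We use the maximum norm $|t|=\max_{a\in\mathcal E}\langle a,t\rangle$.

\medskip\noindent
\emph{Step 2: there is $w\in C$ with $t_i(w)=0$ and $s_i(w)\ge1$ for all $i$.} Let
\[
  W=\{x\in C:t_j(x)=0,\ s_j(x)\ge0,\ \forall j\}.
\]
By Hoffman's theorem there is $L>0$ with the following property: if $s_i$ vanishes on $W$, then
\begin{equation}\label{eq:L}
  s_i(x)\le L\max_j|t_j(x)|\qquad\text{whenever } x\in C\text{ and }\min_js_j(x)\ge0.
\end{equation}
Consider the targets $P^\eta=\{(s,t):s\ge1,\ 2L|t|\le s,\ |t|\le\eta\}$. By Step 1 and
scaling, $P^\eta$ is solvable for large $\eta$. By linear programming there is a least
$\eta\ge0$ for which it is solvable. We have to show that $\eta=0$.

Suppose that $\eta>0$, and take $z\in\ri S(P^\eta)$. By minimality, $|t_i(z)|=\eta$ for some
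$i$. Then $A_i$ is blocked by $P^\eta$, in view of \eqref{eq:ri}. Since $s_i(z)\ge2L\eta$,
the inequality \eqref{eq:L} fails at $z$. So there is $v\in W$ with $s_i(v)>0$. The half-line
$z+\R_+v$ lies in $S(P^\eta)$, and its image under $A_i$ is unbounded. This contradicts
Lemma \ref{lem:block}.

\medskip\noindent
\emph{Step 3: for every $\bar t\in\R^{m-1}$ there is $x\in C$ with $t_i(x)=\bar t$ and
$s_i(x)\ge1$ for all $i$.} Take the least $\eta\ge0$ for which the cylinder
$\{(s,t):|t-\bar t|\le\eta\}$ is solvable. If $\eta>0$, the cylinder blocks some $A_i$, as in
Step 2. Its solution set is invariant under the addition of $\R_+w$, and $A_iw\ne0$. This again
contradicts Lemma \ref{lem:block}. Thus $\eta=0$, and it suffices to add a large multiple of
$w$ to a solution.

\medskip\noindent
\emph{Step 4: construction of an extremal target.} Write
$C=\{x:\langle c_l,x\rangle\le0,\ \forall l\}$, with finitely many $c_l$. Consider the
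following finite list of inequalities in $d\in\R^n$, where $l$, $i$ and $a\in\mathcal E$ take
all their values:
\begin{equation}\label{eq:list}
  \langle c_l,d\rangle\le0,\qquad s_i(d)\ge0,\qquad\langle a,t_i(d)\rangle\le-1.
\end{equation}
This list has finitely many subsystems. So there is $M>0$ such that \emph{every consistent
subsystem has a solution $d$ with $s_i(d)<M$ for all $i$}. For $r\ge0$ define
\begin{align*}
  \psi(s,t)&=s+M|t|+|t|^2,\\
  \psi_r(s,t)&=s+(M+2r)|t|-r^2=\psi(s,t)-(|t|-r)^2.
\end{align*}
The function $\psi$ is convex, and each $\psi_r$ is a polyhedral convex minorant of it. Let
\begin{equation}\label{eq:sigma}
  \sigma=\min\Big\{\max_i\psi(A_ix):x\in C,\ s_i(x)\ge1,\ \forall i\Big\}.
\end{equation}
The minimum is attained, because the tuples $(A_ix)_i$ range over a nonempty polyhedron on
which the objective is coercive. Let $x_0$ be a minimizer. If $\sigma=1$, then
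$\A(x_0)=\{e\}$, as required. From now on we suppose that $\sigma>1$ and seek a contradiction.

Put $p=(\sigma,0)$, $r_i=|t_i(x_0)|$ and
\[
  P=\{(s,t):s\ge1,\ \psi_{r_j}(s,t)\le\sigma\text{ for all $j$ with }r_j>0\}.
\]
We call the inequalities involving $\psi_{r_j}$ the \emph{side inequalities} of $P$. They are
strict at every point $(s,0)$ with $s\le\sigma$. Thus $p\in\inte P$. Also $x_0\in S(P)$.
Fix $a_0\in\mathcal E$ and set
\[
  g_\lambda(s,t)=s+M\big[(1-\lambda)|t|+\lambda\langle a_0,t\rangle\big],
  \qquad\lambda\in[0,1].
\]
For $y=(s,t)$ one has
\begin{equation}\label{eq:g}
  g_\lambda(y-p)\le g_0(y-p)=\psi_0(y)-\sigma=\psi(y)-\sigma-|t|^2.
\end{equation}
Since $\psi\le\sigma$ on $\A(x_0)$, condition \eqref{eq:strict} holds. Let $J$ be the set
given by Lemma \ref{lem:apex} for these data.

\medskip\noindent
\emph{Step 5: the set $J$ is empty.} Consider the following subsystem of \eqref{eq:list}:
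\[
\begin{array}{ll}
  \langle c_l,d\rangle\le0 & \text{if }\langle c_l,x_0\rangle=0,\\
  s_i(d)\ge0 & \text{if }s_i(x_0)=1,\\
  \langle a,t_i(d)\rangle\le-1 & \text{if }\langle a,t_i(x_0)\rangle=r_i>0,\\
  \langle a_0,t_i(d)\rangle\le-1\quad & \text{if }r_i=0.
\end{array}
\]
Take $\rho>0$ smaller than every positive $r_i$, and let $x'$ be given by Step 3 for
$\bar t=-\rho a_0$. A large positive multiple of $x'-x_0$ solves the subsystem. Hence it has a
solution $d$ with $s_i(d)<M$ for all $i$. Let $x_1=x_0+\varepsilon d$, with $\varepsilon>0$
small. Then $x_1\in C$ and $s_i(x_1)\ge1$ for all $i$. There are two cases.
\begin{itemize}
\item If $r_i>0$, then $|t_i(x_1)|\le r_i-\varepsilon$ and $s_i(x_1)<s_i(x_0)+M\varepsilon$.
Hence $\psi(A_ix_1)<\sigma$. So $A_ix_1$ satisfies all the side inequalities strictly, and
$g_1(A_ix_1-p)<0$ by \eqref{eq:g}.
\item If $r_i=0$, the side inequalities are strict at $A_ix_0$, and therefore at $A_ix_1$.
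Moreover,
\[
  g_1(A_ix_1-p)=s_i(x_0)-\sigma+\varepsilon\big[s_i(d)+M\langle a_0,t_i(d)\rangle\big]<0.
\]
\end{itemize}
Thus $x_1\in S(P)$ and $g_1(A_ix_1-p)<0$ for all $i$. In particular, no $A_ix_1$ equals $p$.
Assertion (b) of Lemma \ref{lem:apex}, with $\lambda=1$, forces $J=\varnothing$.

\medskip\noindent
\emph{Step 6: conclusion.} Assertion (a) of Lemma \ref{lem:apex}, with $\lambda=0$, gives
$x_2\in S(P)$ such that $\psi_0(A_ix_2)<\sigma$ for all $i$. After moving $x_2$ slightly
towards $x_1$, we may assume that all the side inequalities are strict at each $A_ix_2$ as
well. So there is $\delta>0$ such that $\psi_{r_i}(A_ix_2)\le\sigma-\delta$ for every $i$,
whether $r_i$ is positive or zero. For $\alpha\in(0,1)$, the point $x=x_0+\alpha(x_2-x_0)$ is
feasible in \eqref{eq:sigma}. By convexity of $\psi_{r_i}$,
\[
  \psi(A_ix)=\psi_{r_i}(A_ix)+(|t_i(x)|-r_i)^2
  \le\sigma-\alpha\delta+\alpha^2|t_i(x_2-x_0)|^2.
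\]
For small $\alpha$, the right-hand side is less than $\sigma$ for all $i$. This contradicts
\eqref{eq:sigma}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:poly}
Let $(a_0)$ hold and let $\U=\co\{A_1,\dots,A_k\}$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $\EB$ holds;
\item[(ii)] $\EBp$ holds for some modulus $\varphi$;
\item[(iii)] {\rm(R)} or {\rm(Z)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take $\varphi(r)=r$.

(ii)$\Rightarrow$(iii). Let $\bar x\in C$ be such that $\A(\bar x)$ is a singleton $\{p\}$, and
put $T=\cone(C-\bar x)$. We first check that $(T,\U)$ has property $\EBp$. Let $Q$ be a body
and let $d_0$ solve the problem with data $(T,\U,Q)$. The sets $C$ and $\bar x+T$ coincide in
an open ball around $\bar x$. Choose $\varepsilon\in(0,1]$ such that $\bar x+\varepsilon d_0$
lies in this ball. Since $\A(\bar x+\varepsilon d)=p+\varepsilon\A(d)$, the map
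$d\mapsto\bar x+\varepsilon d$ identifies the problem $(T,\U,Q)$ near $d_0$ with the problem
$(C,\U,p+\varepsilon Q)$ near $\bar x+\varepsilon d_0$. Locally, it multiplies both the residual
and the distance to the solution set by $\varepsilon$. As $\varphi$ is nondecreasing, $\EBp$
passes to $(T,\U)$. By Proposition \ref{pro:cone}, this pair satisfies (R) or (Z).

Apply this with $\bar x=0$. If $(\cone C,\U)$ satisfies (Z), then so does $(C,\U)$, by scaling.
Otherwise it satisfies (R), and then the polyhedron
\[
  Y=\{y\in\R^m:\A(x)=\{y\}\text{ for some }x\in C\}
\]
has $0$ in its interior. Suppose that $Y$ has a boundary point $p$, and take $\bar x\in C$ with
$\A(\bar x)=\{p\}$. The corresponding cone $T$ contains $-\bar x$, and $\A(-\bar x)=\{-p\}$ does
not contain $0$. So $(T,\U)$ fails (Z) and satisfies (R). This means that $\cone(Y-p)=\R^m$,
which is impossible at a boundary point. Hence $Y=\R^m$.

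(iii)$\Rightarrow$(i). Proposition \ref{pro:R} covers (R). Assume (Z), and let $Q$ be a solvable
body. Then $0\in Q$, and by Proposition \ref{pro:R} we may suppose that $0\in\bd Q$. We apply
Lemma \ref{lem:suff} with $C'=C_J$. Let $u$ be a unit outer normal to $Q$ at $0$. By (Z1),
\[
  C_J=\{x\in C:\langle u,A_ix\rangle\le0,\ \forall i\in J\}.
\]
Since $\langle u,A_ix\rangle\le\nu_Q(x)$, Hoffman's theorem gives hypothesis (i) of the lemma.
Hypothesis (ii) is trivial. Apply (Z2) to $G=\bigcup_{r>0}r\inte Q$. Because $0\in Q$ and
$0\in C$, a small positive multiple $\bar x$ of the resulting point lies in $C_J$ and satisfies
$A_i\bar x\in\inte Q$ for all $i\notin J$. For $i\in J$ one has $A_i(C_J)=\{0\}\subseteq Q$.
So hypothesis (iii) holds as well.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:poly}, suppose that $0\notin\A(x)$ for some $x\in C$. Then
exactly one of the following holds.
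\begin{itemize}
\item[(i)] Every nonempty compact convex target is solvable and has a global error bound
\eqref{eq:eb}.
\item[(ii)] For every modulus $\varphi$, some solvable body violates the local estimate in
$\EBp$. In particular, some solvable body has no H\"older error bound near one of its solutions.
\end{itemize}
For $C=\R^n$, case (i) occurs if and only if there is a matrix $R$ with $AR=I$ for all $A\in\U$.
\end{corollary}

\begin{proof}
The hypothesis excludes (Z). If (R) holds, apply Proposition \ref{pro:R}. If it fails, apply
Theorem \ref{thm:poly} and Remark \ref{rem:mod}.
\end{proof}

\begin{example}
Consider two families from \cite{U26}. The first one is the Birkhoff polytope of doubly
stochastic $n\times n$ matrices, with $n\ge2$ and $C=\R^n$. Here $\A(x)$ is a singleton only when
$x$ has equal coordinates, and then $\A(x)=\{x\}$. The second one is
\[
  \U=\left\{\begin{pmatrix}1&-\omega\\0&1\end{pmatrix}:\omega\in[0,1]\right\},
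  \qquad C=\R^2_+ .
\]
Here $0\notin\A(x)$ for $x\neq0$, and the only solvable points lie on the first axis. Both families
fall under case (ii) of Corollary \ref{cor:main}. The second one does so for $C=\R^2$ too,
although every scenario is invertible.
\end{example}

\begin{example}\label{ex:three}
Let $m=2$, $x=(y_1,y_2,y_3)\in(\R^2)^3$ and $A_ix=y_i$. Let
\[
  C=\Big\{x:\sum_{i=1}^3\langle v_i,y_i\rangle=0\Big\},\qquad
  v_1=(1,0),\quad v_2=(0,1),\quad v_3=(-2,-2).
\]
For every $e$ the point $(2e,2e,e)$ lies in $C$. Every line is solvable, because the $v_i$ span
$\R^2$. So all the cones and strips with nonempty interior have Slater points, and the
conclusions of Steps 1--3 above hold. However, (R) fails, since $v_1+v_2+v_3\ne0$.

An explicit bad target is $Q={\rm B}[q,1]$ with $q=(1+\sqrt2,1+\sqrt2)$. The maximum of
$\sum_i\langle v_i,y_i\rangle$ over $Q^3$ is $0$. Hence $S(Q)$ is the single point given by
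$y_i=q+v_i/\|v_i\|$. Adding $(0,\alpha)$ to $y_1$ produces a point of $C$ at distance $|\alpha|$
from $S(Q)$, whose residual is at most $\alpha^2/2$.
\end{example}

\begin{example}
Let $C=\R^n$. Any family of block matrices $(I\ \ B)$, in which only $B$ is uncertain, satisfies
(R). For an instance of (Z), let $x=(w,y)\in\R^2\times\R^2$ and let $w^\perp$ be the rotation of
$w$ by a right angle. Take the five scenarios which map $x$ to $w$, $-w$, $w^\perp$, $-w^\perp$
and $y$, and let $J$ index the first four.
\end{example}

\begin{remark}
Neither $m\ge2$ nor $0\in C$ can be omitted from Corollary \ref{cor:main}. If $m=1$, all the
targets are polyhedral and $\EB$ always holds, by Hoffman's theorem. If $C=\{\bar x\}$ with
$0\notin\A(\bar x)$, then $\EB$ holds trivially, while (R) fails.
\end{remark}

\section{Error bounds for all targets: non-polyhedral uncertainty}\label{sec:non}

In this section $C=\R^n$, and $\U$ is only required to satisfy $(a_1)$. Consider the condition
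\begin{itemize}
\item[(A)] $0\in\inte\A(x)$ for every $x\notin N$.
\end{itemize}
For polytopes, this is (Z) with $J=\{1,\dots,k\}$. The map $\A$, the solution sets and the
residuals are invariant under translations by $N$. So, when convenient, we may restrict the
scenarios to $N^\perp$ and assume that $N=\{0\}$.

\begin{proposition}\label{pro:ray}
Condition {\rm(A)} implies $\EB$. If {\rm(A)} fails and $\EBp$ holds for some modulus $\varphi$,
then for every $e\in\Sph$ there is $x_e\in\R^n$ such that
\begin{equation}\label{eq:ray}
  Ax_e=\ell_e(A)\,e,\qquad\forall A\in\U,
\end{equation}
where the linear function $\ell_e(A)=\langle e,Ax_e\rangle$ is nonnegative and not identically
zero on $\U$.
\end{proposition}

\begin{proof}
We may assume that $\U\ne\{0\}$ and $N=\{0\}$. Under (A), a solvable body $Q$ contains $0$. If
$0\in\inte Q$, use Proposition \ref{pro:R}. Otherwise let $u$ be a unit outer normal to $Q$ at $0$.
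By (A) and compactness, there is $c>0$ with $\nu_Q(x)\ge\max_{A\in\U}\langle u,Ax\rangle\ge c\|x\|$.
Since $0\in S(Q)$, this gives \eqref{eq:eb}.

Now let (A) fail and let $\EBp$ hold. The set
$\Lambda'=\{\lambda\in\Lambda_0:S(K_\lambda)\ne\{0\}\}$ contains a parameter with $\theta=0$. It is
closed, by compactness of the unit sphere. We show that it is open. Fix $\lambda\in\Lambda'$. It
suffices to find a closed convex cone $K\subseteq\inte K_\lambda\cup\{0\}$ with $S(K)\ne\{0\}$,
because such a cone is contained in $K_\mu$ for all $\mu$ near $\lambda$.

Suppose that there is no such cone. Take a unit vector $x\in S(K_\lambda)$ and a closed ball
$D\subseteq\B\cap\inte K_\lambda$ of positive radius. Put $\rho_1=1$. Given $\rho_j>0$, choose
$\delta_j\in(0,\rho_j]$ with $\varphi(\delta_j)\le\rho_j/j$, and set
\[
  D_j=\rho_j\A(x)+\delta_jD,\qquad K^j=\cone(D_1\cup\dots\cup D_j).
\]
The sets $D_j$ are compact subsets of $\inte K_\lambda$, so $K^j$ is closed and lies in
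$\inte K_\lambda\cup\{0\}$. Hence $S(K^j)=\{0\}$. By compactness there is $c_j>0$ such that
$\exc(\A(z);K^j)\ge c_j\|z\|$ for all $z$. Put $\rho_{j+1}=\min\{\rho_j/2,\ c_j/j\}$ and continue.

The set $Q=\co(\{0\}\cup\bigcup_jD_j)$ is a body, and $Q\subseteq K^j+(\beta+1)\rho_{j+1}\B$ for
every $j$. So each $z\in S(Q)$ satisfies $\|z\|\le(\beta+1)/j$ for all $j$, and $S(Q)=\{0\}$. But then
\[
  \dist(\rho_jx;S(Q))=\rho_j,\qquad
  \varphi(\nu_Q(\rho_jx))\le\varphi(\delta_j)\le\rho_j/j,
\]
which contradicts $\EBp$.

Thus $\Lambda'=\Lambda_0$. Fix $e$, take unit vectors in $S(K_{(e,\theta)})$, and let $x_e$ be a
cluster point of them as $\theta\uparrow1$. Then $\A(x_e)\subseteq\R_+e$, and $\A(x_e)\ne\{0\}$
because $N=\{0\}$.
\end{proof}

\begin{theorem}[Square and tall matrices]\label{thm:tall}
Let $C=\R^n$ and $n\le m$, with $m\ge2$, and let $\U$ satisfy $(a_1)$. The following assertions
are equivalent:
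\begin{itemize}
\item[(i)] $\EB$ holds;
\item[(ii)] $\EBp$ holds for some modulus $\varphi$;
\item[(iii)] {\rm(A)} holds, or else $n=m$ and $\U$ equals $\{A\}$ or $\co\{0,A\}$ for an
invertible matrix $A$.
\end{itemize}
\end{theorem}

\begin{proof}
If $A$ is invertible, then $\{A\}$ satisfies (R), and $\co\{0,A\}$ satisfies (Z) with $J$ indexing the
zero matrix. So (iii) implies (i), by Theorem \ref{thm:poly} and Proposition \ref{pro:ray}.
Clearly (i) implies (ii).

Assume that (ii) holds and (A) fails. Take $\bar A\in\ri\U$. In \eqref{eq:ray} one has
$\ell_e(\bar A)>0$ for all $e$. Hence $\bar A$ is onto, so $n=m$ and $\bar A$ is invertible. Again by
\eqref{eq:ray}, for each $A\in\U$ every unit vector is an eigenvector of $A\bar A^{-1}$, with a
nonnegative eigenvalue. Therefore $\U=\co\{a\bar A,b\bar A\}$, with $0\le a\le b$ and $b>0$. If $a>0$,
then (Z) fails. Theorem \ref{thm:poly} then gives (R), which forces $a=b$.
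\end{proof}

Call $\U$ \emph{strictly convex} if every affine function which is not constant on $\U$ has a unique
maximizer over $\U$. Call it \emph{smooth} if, for each $B\in\U$, the nonnegative affine functions on
$\U$ which vanish at $B$ are multiples of a single function. Ellipsoids of any dimension have both
properties. For such sets, the next lemma takes the place of Lemma \ref{lem:apex}.

\begin{lemma}\label{lem:smooth}
Let $\U$ be smooth and strictly convex, and let $\EB$ hold. Let $x_0\in\R^n$ and
$u_1,\dots,u_r\in\R^m$ be such that each function $A\mapsto\langle u_j,Ax_0\rangle$ is nonconstant on
$\U$, with maximum $b_j$ attained at $B_j$. Suppose that $\sum_j\mu_jB_j^\top u_j=0$, with all
$\mu_j>0$, and put
\[
  E=\{d\in\R^n:\langle u_j,B_jd\rangle=0,\ \forall j\}.
\]
Then, for every $d\in E$ and every $j$, one has $B_jd=0$, and there is $\gamma_j\in\R$ such that
\begin{equation}\label{eq:prop}
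  \langle u_j,Ad\rangle=\gamma_j\big(b_j-\langle u_j,Ax_0\rangle\big),\qquad\forall A\in\U.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the intersection of the half-spaces $\{y:\langle u_j,y\rangle\le b_j\}$ with a cube that
contains $\A(x_0)$ in its interior. For $\bar A\in\ri\U$ one has $\bar Ax_0\in\inte P$, so $P$ is a
body, and $x_0\in S(P)$. If $x\in S(P)$, the numbers $\langle u_j,B_j(x-x_0)\rangle$ are nonpositive and
their sum with weights $\mu_j$ is zero. Hence $S(P)\subseteq x_0+E$, and each $B_j$ is blocked by $P$.

Since its maximizer is unique, the function $x\mapsto\max_{A\in\U}\langle u_j,Ax\rangle$ is
differentiable at $x_0$, with gradient $B_j^\top u_j$. Hoffman's theorem, applied to $P$, then gives
$\nu_P(x_0+\alpha d)=o(\alpha)$ for $d\in E$. By $\EB$, the tangent cone to the convex set $S(P)$ at
$x_0$ is the whole of $E$. Thus $S(P)$ is a neighbourhood of $x_0$ in $x_0+E$.

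Given $d\in E$, take $\alpha>0$ with $x_0+\alpha d\in S(P)$. By Lemma \ref{lem:block}, the point
$B_j(x_0+\alpha d)$ lies in $\A(x_0)$. It also lies on the hyperplane $\langle u_j,\cdot\rangle=b_j$,
which meets $\A(x_0)$ only at $B_jx_0$. So $B_jd=0$. Finally, the affine function
$A\mapsto b_j-\langle u_j,A(x_0+\alpha d)\rangle$ is nonnegative on $\U$ and vanishes at $B_j$. By
smoothness it is a multiple of $A\mapsto b_j-\langle u_j,Ax_0\rangle$, which gives \eqref{eq:prop}.
\end{proof}

\begin{theorem}[Ellipsoidal uncertainty]\label{thm:ell}
Let $C=\R^n$ and $m\ge2$. Let $\U$ be a smooth, strictly convex, compact convex set of dimension at
least two, for instance an ellipsoid. Then $\EB$ holds if and only if {\rm(A)} holds or the matrices in
$\U$ have a common right inverse.
\end{theorem}

\begin{proof}
Sufficiency follows from Propositions \ref{pro:R} and \ref{pro:ray}. Conversely, assume that $\EB$ holds,
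(A) fails and $N=\{0\}$. Take $x_e$ and $\ell_e$ from Proposition \ref{pro:ray}. By strict convexity, each
$\ell_e$ vanishes at no more than one point of $\U$.

We first show that every scenario is onto. Suppose that $B^\top u=0$, with $B\in\U$ and $u\in\Sph$. The
function $\langle u,Ax_{-u}\rangle=-\ell_{-u}(A)$ is nonconstant on $\U$ and attains its maximum $0$ at
$B$. So Lemma \ref{lem:smooth} applies with $r=1$ and $E=\R^n$, and it gives $B=0$. The same argument can
now be used for every $u\in\Sph$. By \eqref{eq:prop}, each function $A\mapsto\langle u,Ad\rangle$ is a
multiple of $\ell_{-u}$ on $\U$. All the functions $\ell_{-u}$ are nonnegative on $\U$ and vanish at
$B=0$, so they are proportional, by smoothness. Hence $\dim\U\le1$, a contradiction. In particular,
$n\ge m\ge2$.

Fix $y\in\R^m$, and let $x_0$ minimize the coercive convex function $x\mapsto\max_{A\in\U}\|Ax-y\|$. To
obtain (R), we have to show that the minimum value $\rho$ is zero. Suppose that $\rho>0$. The
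subdifferential rule for a maximum over a compact set gives
\begin{equation}\label{eq:opt}
  0\in\co\{A^\top u:A\in\U,\ u\in\Sph,\ Ax_0=y+\rho u\}.
\end{equation}
If $\A(x_0)$ were a singleton, only one $u$ would occur in \eqref{eq:opt}, and some $B\in\U$ would satisfy
$B^\top u=0$. This has been excluded. So the subspace $V$ parallel to $\aff\A(x_0)$ is not $\{0\}$.

For $u\notin V^\perp$, let $B(u)$ be the unique maximizer of $A\mapsto\langle u,Ax_0\rangle$ over $\U$. By
uniqueness and compactness, $B(\cdot)$ is continuous. Since $\R^m\setminus V^\perp$ has at most two
connected components, so does
\[
  \Gamma=\{B(u)^\top u:u\notin V^\perp\}\subseteq\R^n.
\]
Let $(A,u)$ be a pair occurring in \eqref{eq:opt}. The tangent hyperplane to ${\rm B}[y,\rho]$ at $Ax_0$
supports $\A(x_0)$ and meets it in one point. Hence $u\notin V^\perp$ and $A=B(u)$. It follows that
$0\in\co\Gamma$. By the Fenchel--Bunt theorem,
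\[
  \sum_{j=1}^r\mu_jB_j^\top u_j=0,\qquad\text{with } r\le n,\quad\mu_j>0,\quad
  u_j\notin V^\perp,\quad B_j=B(u_j).
\]
The vectors $B_j^\top u_j$ span a subspace of dimension less than $n$. So the space $E$ of Lemma
\ref{lem:smooth} contains some $d\ne0$.

The matrices $B_j$ are not all equal. Indeed, if they all equalled $B$, then $u=\sum_j\mu_ju_j$ would
satisfy $B^\top u=0$, and hence $u=0$. But $\langle u,(B-\bar A)x_0\rangle>0$ for $\bar A\in\ri\U$.

For each $j$, evaluate \eqref{eq:prop} at some $B_i\ne B_j$. The left-hand side vanishes because $B_id=0$,
while $b_j-\langle u_j,B_ix_0\rangle>0$. So $\gamma_j=0$. Thus $\A(d)\ne\{0\}$ is orthogonal to every
$u_j$, and we can choose $e\in\Sph$ orthogonal to every $u_j$. By \eqref{eq:ray}, $x_e\in E$. Lemma
\ref{lem:smooth} gives $B_jx_e=0$, that is, $\ell_e(B_j)=0$ for all $j$. So $\ell_e$ vanishes at two
distinct points of $\U$, a contradiction.
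\end{proof}

Ellipsoids of dimension zero or one are polytopes, so they are covered by Theorem \ref{thm:poly}.

\begin{example}
Let $\U$ be the Frobenius ball with centre $A_0$ and radius $\rho>0$. Then
$\A(x)={\rm B}[A_0x,\rho\|x\|]$, and (R) fails. By Theorem \ref{thm:ell}, property $\EB$ holds if and only
if $\rho>\|A_0\|$. Thus a surjective matrix loses the property under arbitrarily small unstructured
uncertainty.
\end{example}

\section{Conclusions}

For polyhedral $C\ni0$ and polytopal $\U$, we have determined when every solvable body has a global error
bound. If $m\ge2$ and the origin does not solve all the solvable instances, this happens exactly when
every nonempty target is solvable. Whenever the property fails, no modulus is valid for all the bodies. An
error bound theorem for such data must therefore impose a condition on the target, as the results of
\cite{U26} do.

Two questions are not settled here. The first one concerns $C=\R^n$ with $n>m$, and sets $\U$ which are
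neither polytopes nor smooth and strictly convex. For them Proposition \ref{pro:ray} gives a necessary
condition, but we do not know whether $\EB$ forces a common right inverse when $0\notin\A(x)$ for some $x$.
The second one concerns weaker estimates for ellipsoids. The proof of Theorem \ref{thm:ell} uses the linear
rate in \eqref{eq:eb}, so it does not exclude further ellipsoids which have H\"older error bounds for all
solvable bodies.

\end{document}
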